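# The Optimal R-accuracy of Nearest Neighbors under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that faces an adversary should predict the Bayes label, and should keep predicting it when its input is moved by a distance of up to $r$. Wang, Jha and Chaudhuri call the probability of this event the R-accuracy. They show that a pruned nearest neighbor classifier approaches the best R-accuracy when labels are deterministic, but their bound gives up all the mass on which labels are noisy.

We determine the cost of label noise. Weighted pruning converges to the best R-accuracy whenever the Bayes label is almost surely unique, and no learner converges for all distributions. For a $\beta$-Hölder regression function, margin exponent $\alpha$ and an arbitrary marginal on $[0,1]^d$, we show that the minimax loss due to having only $n$ labels is of order

$$\Big(n\,\log^{1+d/\beta}\big(e+rn^{1/\gamma}\big)\Big)^{-\alpha\beta/\gamma},\qquad \gamma=(2+\alpha)\beta+d .$$

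A 1-nearest neighbor classifier attains this rate. For fixed $r>0$, the rate is strictly faster than the minimax rate for learning the Bayes labels themselves.

## 1 Introduction

When a classifier is used in a safety-critical system, small changes to its input should not change a correct prediction. Some vulnerability is forced by the data distribution, because the classes may lie close together. The rest comes from the finite sample and the training algorithm, and we would like to know how small it can be made.

Wang, Jha and Chaudhuri [1] study this question through the R-accuracy. Their main result (Theorem 4.6) bounds the R-accuracy of a nearest neighbor classifier whose training set is chosen by exhaustive search, with the help of an unlabeled validation sample. The bound subtracts the mass of every instance that has label noise in its neighborhood. It is therefore vacuous if, for example, each label is flipped with probability $0.01$.

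This paper removes that term and finds the optimal rate that replaces it. We first analyze a weighted form of pruning, which is computed by a minimum cut. With no assumptions on the distribution, it loses in the limit only on instances whose two labels are almost equally likely. We also show that exact ties defeat every learner.

We then give matching upper and lower bounds under standard smoothness and margin conditions. The natural approach, which is to estimate the Bayes label at each point and then prune, misses a source of savings. A robust classifier must make one decision for a whole region, so it only needs local *averages* of the Bayes label. These can be estimated where the labels are too sparse to decide any single point. The larger $r$ is, the more averaging is possible, and our bounds give the exact order of the gain.

**Related Work.** The closest result is Theorem 4.6 of [1], and we know of no later improvement of it for noisy labels. Subsequent work mostly studies *astuteness*, in which the observed label replaces the Bayes label. The conference version [2] introduces this notion and proves robustness in regions where the Bayes classifier is itself robust. Yang et al. [3] propose adversarial pruning, and Bhattacharjee and Chaudhuri [4] prove that it converges to the optimal astuteness, with an arbitrarily small loss of radius. Zhang, Peng and Yang [5] find minimax rates under smoothness, margin and strong density conditions, for the adversarial risk in excess of the ordinary Bayes risk.

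These results do not give optimal R-accuracy under noise. Consider two instances at distance less than $r$. The first has mass $0.9$ and is positive with probability $0.55$, and the second is always negative. The most astute classifier predicts the negative label and has R-accuracy $0.1$, while the optimum is $0.9$.

Several of our tools are borrowed. Pruning by bipartite vertex cover appears in [6] and in the heuristic of [1]. The exponent $\gamma$ appears in the rates of Audibert and Tsybakov [7] for densities that are not bounded below. Unbiased estimation of a smooth approximation, expansion around a pilot estimate, and moment-matching priors come from work on nonsmooth functionals [8, 9, 10]. The $L_1$-norm estimators of [8, 10] use one bandwidth and effectively turn $n$ into $n\log n$. We combine several bandwidths in a telescoping sum, reminiscent of multilevel Monte Carlo [11], with a different polynomial degree at each. We also use maximum-volume bases, as in [12], and a volume inequality of Kneser type, which Jog [13] applied to adversarial risk.

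## 2 The Setting

### 2.1 Data and Threat Model

Instances lie in $\mathcal X=[0,1]^d$ with the Euclidean metric, and labels are $\pm1$. The distribution $D$ has marginal $\mu$ and regression function $\theta(x)=\mathbb E[Y\mid X=x]$. The Bayes classifier is $g=\operatorname{sign}\theta$, with $\operatorname{sign}0=+1$. The adversary knows the classifier and may move a test input by at most $r$.

As in [1], the learner receives $n$ labeled examples and an independent unlabeled sample $S_{valid}$ of size $m$. We write $\hat\mu$ for the empirical measure of $S_{valid}$, and $\hat\mu[\phi]$ for the integral of $\phi$.

### 2.2 Robustness

**Definition 2.1 (R-accuracy).** A classifier $f$ is *robustly correct* at $x$ if $f(x')=g(x)$ for all $x'\in\mathcal X$ with $\|x'-x\|\le r$. Its R-accuracy $Racc_D(f,r)$ is the $\mu$-measure of the set of such $x$.

**Definition 2.2 (Benchmark).** $\mathrm{OPT}(r)$ is the supremum of $\mu(V)$ over Borel sets $V$ in which any two points with different Bayes labels are more than $2r$ apart.

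This is the quantity $\mu(V_{\max}(2r))$ of [1], and no classifier has larger R-accuracy [1, Theorem 4.5]. For absolutely continuous $\mu$, a tolerance $\Delta$ and $\delta\in(0,1]$, the main theorem of [1] reads

$$\mathbb E\,Racc_D\ \ge\ \mathrm{OPT}(r+\Delta)-\sqrt{\tfrac{n+2\log(1/\delta)}{2m}}-c_{\Delta,\mu}(n)-2\delta-\big(1-\mu(\mathcal X_{0,\Delta})\big).\tag{1}$$

Here $c_{\Delta,\mu}(n)\to0$, and $\mathcal X_{0,\Delta}$ is the set of $x$ such that $\theta\equiv1$ or $\theta\equiv-1$ on $B(x,\Delta)$.

### 2.3 Smoothness and Margin

**Definition 2.3.** For $\alpha,\beta,L,C_0>0$, the class $\mathcal P$ consists of the distributions with the following properties.

1. For each $x$ there is a polynomial $p_x$ of degree less than $\beta$ with $|\theta(x')-p_x(x')|\le L\|x'-x\|^\beta$ for all $x'\in\mathcal X$.
2. For all $z>0$, $\mu(|\theta|\le z)\le C_0z^\alpha$.

The marginal need not have a density. Throughout, $C$ and $c$ are positive constants that depend only on $d,\alpha,\beta,L,C_0$ and may change from line to line. We set

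$$\gamma=(2+\alpha)\beta+d,\qquad K=\log(e+rn^{1/\gamma}),\qquad \varepsilon_n(r)=\big(nK^{1+d/\beta}\big)^{-\alpha\beta/\gamma}.$$

## 3 An Analysis of Pruning under Label Noise

**Weighted Pruning.** Let $R=2r+2\Delta$. A pair $(S_+,S_-)$ of subsets of $S_{valid}$ is *separated* if all distances between $S_+$ and $S_-$ exceed $R$. Given *soft labels* $s:S_{valid}\to[-1,1]$, the score of the pair is

$$\operatorname{score}_s(S_+,S_-)=\hat\mu\Big[\tfrac{1+s}2\mathbf 1_{S_+}+\tfrac{1-s}2\mathbf 1_{S_-}\Big].$$

> **Algorithm 1** Prune$(S_{valid},s,r,\Delta)$
>
> 1. Find a separated pair of maximum score.
> 2. Add points to either side until the pair is maximal among separated pairs.
> 3. Return the 1-nearest neighbor classifier trained on $S_+$ with label $+1$ and $S_-$ with label $-1$.

Step 1 asks for a maximum-weight independent set in a bipartite graph, so it takes one minimum cut. Step 2 keeps the score optimal because the weights are nonnegative. It also ensures that errors in $s$ matter only through

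$$\Gamma=\max_{A\subseteq S_{valid}}\big|\hat\mu\big[(s-g)\mathbf 1\{\operatorname{dist}(\cdot,A)>R\}\big]\big|,$$

in which errors of opposite signs cancel.

**Lemma 3.1.** For every $D$, and soft labels that may depend on both samples, the output $\hat f$ of Algorithm 1 satisfies

$$\mathbb E\,Racc_D(\hat f,r)\ge \mathrm{OPT}(r+\Delta)-\mathbb E\min\big\{\hat\mu[|s-g|],\,2\Gamma\big\}-\sqrt{\lceil\sqrt d/\Delta\rceil^d/(2m)} .$$

**The Large Sample Limit.** Let $\hat\theta_n$ be computed from the labeled sample and satisfy $\mathbb E\int|\hat\theta_n-\theta|\,d\mu\to0$ for every $D$. The histogram estimate with side $h_n\to0$ and $nh_n^d\to\infty$ is an example [14, Chapter 4].

**Theorem 3.2.** Fix $r>0$ and $\tau\in[0,1)$. Run Algorithm 1 with $s=\operatorname{sign}(\hat\theta_n)\mathbf 1\{|\hat\theta_n|>\tau\}$, and let $n\to\infty$, $\Delta\to0$ and $m\Delta^d\to\infty$. For every $D$,

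$$\liminf \mathbb E\,Racc_D(\hat f,r)\ \ge\ \mathrm{OPT}(r)-\begin{cases}\mu(|\theta|\le\tau)&\text{if }\tau>0,\\ 2\mu(\theta=0)&\text{if }\tau=0.\end{cases}$$

The loss $\mu(|\theta|\le\tau)$ never exceeds the last term of (1). With $\tau=0$, the algorithm converges to the optimum whenever ties have probability zero. This condition cannot be dropped.

**Theorem 3.3.** Let $\mu$ be uniform on a cube $[0,a]^d$ of diameter less than $r$. Suppose that the expected R-accuracy of a learner, which may know $\mu$, converges to $\mathrm{OPT}(r)$ for every continuous $\theta$ without zeros. Then for every $\delta>0$ there is a continuous $\theta$ for which $\mathrm{OPT}(r)\ge1-\delta$ and $\liminf_n\mathbb E\,Racc_D\le\delta$.

## 4 A Minimax Optimal Nearest Neighbor Classifier

### 4.1 Algorithm

We now construct soft labels that make $\Gamma$ small. Where labels are plentiful, we take a vote. Elsewhere we use an estimate $\Phi(x)$ of $g(x)$ with small bias and large variance, and we average it over cubes that are small compared with $r$.

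**Local Estimates.** Let $q$ be the dimension of the space of polynomials of degree less than $\beta$. Partition $\mathcal X$ into dyadic cells of side $h$. A *batch* consists of a Poisson number of fresh labeled examples. It *covers* $x$ if there are coefficients $c_i$, indexed by its examples in the cell of $x$, such that

$$\sum_i|c_i|\le q,\qquad \sum_ic_i\,p(X_i)=p(x)\quad\text{for all polynomials $p$ of degree less than }\beta .$$

In that case we take the coefficient vector of least Euclidean norm, and call $\sum_ic_iY_i$ the *report* of the batch at $x$.

A *stage* with parameters $(h,k,\nu)$ consists of $4k$ independent batches, each of mean size $\nu/(4k)$. It *serves* $x$ if at least $k$ batches cover $x$. It then returns the first $k$ reports.

**Parameters.** A large constant $M\ge1$ and a small constant $c_*\le1/2$ are fixed in Appendix B. Let $J\ge0$ be the largest integer with $2^{J\beta}\le\max\{1,c_*K\}$, and put

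$$\kappa=2^{J\beta},\qquad \Lambda=\kappa^{1+d/\beta},\qquad t=(n\Lambda)^{-\beta/\gamma}.$$

Let $h_J$ be the largest integer power of $2$ with $h_J^\beta\le t$. For $0\le j\le J$, put

$$h_j=2^{J-j}h_J,\qquad P_j=\lceil M\kappa2^{-j\beta/2}\rceil,\qquad \ell_j=\lceil2^{-j(d+2)}(\kappa t)^{-2}\rceil .$$

Let $H$ be the largest integer power of $2$ not exceeding $\sqrt{rh_0}$.

**The Vote.** The *voting stage* has parameters $(h_J,\lceil t^{-2}\rceil,n/4)$. Let $W$ be the set of points that it does not serve. For $x\notin W$, let $G(x)$ be the sign of the average report.

**The Low-Bias Estimate.** For $0\le j\le J$, *stage $j$* has parameters $(h_j,3P_0\ell_j,2^{-j-3}n)$. If one of these stages does not serve $x$, set $\Phi(x)=0$.

Otherwise, split the reports of stage $j$ into $3P_0$ groups of size $\ell_j$. Denote the group means, divided by $t$, by $U_{j,l},U'_{j,l},U''_{j,l}$ for $1\le l\le P_0$. Define a pilot and increments by

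$$v=\frac1{P_0}\sum_lU''_{0,l},\qquad I_{0,l}=U_{0,l}-v,\qquad I_{j,l}=U_{j,l}-U'_{j-1,l}\quad(j\ge1).$$

Fix an even integer $b\ge\alpha+2$. The mean of $b$ independent uniform variables on $[-1,1]$ has characteristic function $\varphi(z)=(\sin(z/b)/(z/b))^b$. Let $\chi$ be its density divided by $\int_0^\infty\varphi$. We set

$$\Phi(x)=\int_{-1}^1\operatorname{Im}\Big[e^{iuv}\prod_{j=0}^JT_j(u)\Big]\frac{\chi(u)}u\,du,\qquad T_j(u)=\sum_{p=0}^{P_j-1}\frac{(iu)^p}{p!}\prod_{l=1}^pI_{j,l}.\tag{2}$$

The factor $T_j$ corrects the bias left by the preceding scale. Finer scales need smaller corrections, and so they use lower degrees.

> **Algorithm 2** PooledNN$(S_{labeled},S_{valid},r,\Delta)$
>
> 1. Form the stages from disjoint parts of the labeled sample. If it runs out, return a constant classifier.
> 2. For each validation point $x\notin W$, set $s(x)=G(x)$.
> 3. If $J=0$, set $s=0$ on $W$. Otherwise, for each dyadic cube $Q$ of side $H$, average $\Phi$ over the validation points in $Q\cap W$. Clip the average to $[-1,1]$ and assign it to those points.
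> 4. Return Prune$(S_{valid},s,r,\Delta)$.

The computation consists of polynomially many convex quadratic programs, a one-dimensional integral for each validation point, and a minimum cut.

### 4.2 Performance Guarantees

**A Limit for All Learners.** We first state what no algorithm can improve on.

**Theorem 4.1.** Let $C_0$ be sufficiently large in terms of $d,\alpha,\beta,L$. There are constants $c,n_0$ such that the following hold for $n\ge n_0$ and $0\le\Delta\le r\le1/15$.

(a) There is a marginal $\mu$ with density at most $3^d$ such that every learner, even one that knows $\mu$, satisfies

$$\mathbb E\,Racc_D(\hat f,r)\le \mathrm{OPT}(r+\Delta)-c\,\varepsilon_n(r)$$

for some $D\in\mathcal P$ with marginal $\mu$.

(b) If $r>0$ and $m\ge n$, every learner that sees only the two samples satisfies $\mathbb E\,Racc_D(\hat f,r)\le \mathrm{OPT}(r+\Delta)-c\,r^{\alpha\beta}m^{-1/2}$ for some $D\in\mathcal P$.

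**The R-accuracy of PooledNN.** Our main result matches this limit.

**Theorem 4.2.** For all $D\in\mathcal P$, $0<\Delta\le r\le1$ and $m\ge n\ge1$, the output of Algorithm 2 satisfies

$$\mathbb E\,Racc_D(\hat f,r)\ \ge\ \mathrm{OPT}(r+\Delta)-C\Big[\varepsilon_n(r)+(m\Delta^d)^{-1/2}\Big].$$

With probability at least $1-\delta$, the same bound holds for $Racc_D(\hat f,r)$ with $C/\delta$ in place of $C$.

**Corollary 4.3.** Fix $0<\Delta\le r\le1/15$, and let $C_0$ be as in Theorem 4.1. For $m\ge n\ge n_0$, with constants that also depend on $r$ and $\Delta$,

$$\inf_{\hat f}\sup_{D\in\mathcal P}\big[\mathrm{OPT}(r+\Delta)-\mathbb E\,Racc_D(\hat f,r)\big]\asymp\big(n\log^{1+d/\beta}n\big)^{-\alpha\beta/\gamma}+m^{-1/2}.$$

**Corollary 4.4.** Let $0<r\le1$, and let $D\in\mathcal P$ have marginal density at most $B$. Take $\Delta=r\varepsilon_n(r)$ and $m\ge\max\{n,\Delta^{-d}\varepsilon_n(r)^{-2}\}$. Then Algorithm 2 satisfies

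$$\mathbb E\,Racc_D(\hat f,r)\ge \mathrm{OPT}(r)-C(1+B)\,\varepsilon_n(r).$$

**Remarks.** First, (1) needs $m/n\to\infty$, whereas Theorem 4.2 allows $m=n$. Splitting the labeled sample therefore shows that Corollary 4.3, with $m=n$, also gives the minimax rate without unlabeled data.

Second, the rate changes at the radius $n^{-1/\gamma}$. Below this radius it is $n^{-\alpha\beta/\gamma}$. By Theorem 4.1(a) with $r=0$, no learner has a smaller worst-case order of disagreement with $g$. Once $rn^{1/\gamma}\to\infty$, the rate is strictly faster, so it cannot be obtained from a bound on that disagreement.

Third, Algorithm 2 uses the parameters of $\mathcal P$. We do not address adaptation to them, and we do not claim that the dependence on $\Delta$ in the unlabeled term is optimal.

## A Proofs for Weighted Pruning in Section 3

*Proof.* (Of Lemma 3.1) Fix a set $V$ that is admissible in the definition of $\mathrm{OPT}(r+\Delta)$. Its validation points, divided according to $g$, form a separated pair. Extend this to a maximal pair, whose $g$-score is then at least $\hat\mu(V)$.

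For any separated pair,

$$\operatorname{score}_s-\operatorname{score}_g=\tfrac12\hat\mu\big[(s-g)(\mathbf 1_{S_+}-\mathbf 1_{S_-})\big].$$

In a maximal pair, $S_y=\{x\in S_{valid}:\operatorname{dist}(x,S_{-y})>R\}$ for both $y$. So for maximal pairs this difference is at most $\mathcal E/2$ in absolute value, where $\mathcal E=\min\{\hat\mu[|s-g|],2\Gamma\}$. The pair chosen by the algorithm thus has $g$-score at least $\hat\mu(V)-\mathcal E$.

Partition $\mathcal X$ into $N=\lceil\sqrt d/\Delta\rceil^d$ cubes of diameter at most $\Delta$. Split each cube according to $g$, which gives $2N$ sets $F$. Suppose that $g=y$ on $F$ and that $F$ meets $S_y$. Any $x'$ within $r$ of a point of $F$ is within $r+\Delta$ of a point of $S_y$, and hence more than $r+\Delta$ from $S_{-y}$. So $\hat f$ is robustly correct on $F$; this is the argument of [1, Lemma 4.1].

These sets $F$ contain every point counted by the $g$-score. Therefore

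$$Racc_D(\hat f,r)\ge\hat\mu(V)-\mathcal E-\sum_F(\hat\mu(F)-\mu(F))_+ .\tag{3}$$

The sum has mean at most $\frac12\sum_F\sqrt{\mu(F)/m}\le\sqrt{N/(2m)}$. Take expectations, and then the supremum over $V$. □

*Proof.* (Of Theorem 3.2) By inner regularity, the two classes of $V$ in Definition 2.2 may be taken compact. Their distance is then strictly greater than $2r$. Hence $\mathrm{OPT}(r+\Delta)\to\mathrm{OPT}(r)$ as $\Delta\downarrow0$.

By Lemma 3.1, it remains to bound $\mathbb E|s(X)-g(X)|$ for an independent $X\sim\mu$. Where $|\theta|>\tau$, we have $s=g$ unless $|\hat\theta_n-\theta|\ge|\theta|-\tau$. Elsewhere $|s-g|\le2$, and for $\tau>0$ we have $|s-g|\le1$ unless $|\hat\theta_n-\theta|>\tau$. Both exceptional events have probability tending to zero. □

*Proof.* (Of Theorem 3.3) We use a gliding hump argument. Let $x_0$ be the center of the cube. Every $f$ satisfies $Racc_D(f,r)\le\mu(g=f(x_0))$. Put $p_n(\theta)=\Pr(\hat f(x_0)=+1)$.

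Coupling the labels gives $|p_n(\theta)-p_n(\theta')|\le n\|\theta-\theta'\|_\infty$. Also, $p_n$ is continuous along weak-$*$ convergent sequences of regression functions. Indeed, the bounded likelihoods $\prod_i(1+y_i\theta(x_i))/2$ then converge against product functions, whose span is dense in $L^1(\mu^n)$.

For $k\ge1$, choose a continuous 1-periodic $\rho_k\ge0$ with mean $1$ that is nonzero on at most a fraction $\delta2^{-k}$ of its period. Start from $\theta_0=0$ and $n_0=1$. At step $k$, choose $\epsilon_k>0$ with $\epsilon_k\|\rho_k\|_\infty\le2^{-k}/n_{k-1}$.

The function $\theta_{k-1}-\epsilon_k$ is continuous with values in $[-1,0)$. By hypothesis, $p_{n_k}(\theta_{k-1}-\epsilon_k)<2^{-k}$ for some $n_k>n_{k-1}$. By weak-$*$ continuity, for a large integer $N_k$ the function

$$\theta_k(x)=\theta_{k-1}(x)-\epsilon_k\rho_k(N_kx_1/a)$$

also satisfies $p_{n_k}(\theta_k)<2^{-k}$.

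The $\theta_k$ converge uniformly to a continuous $\theta$, with $\|\theta-\theta_k\|_\infty\le2^{-k}/n_k$ and $\mu(\theta=0)\ge1-\delta$. Thus $\mathrm{OPT}(r)\ge\mu(g=+1)\ge1-\delta$. At sample size $n_k$, however, the expected R-accuracy is at most $\delta+2^{1-k}$. □

## B Proofs for PooledNN in Section 4

Until $c_*$ is chosen, no constant in this appendix depends on it. We may assume that $n$ exceeds a constant, since otherwise Theorem 4.2 is trivial for large $C$.

The stages request a Poisson number of examples with mean at most $n/2$, so the sample runs out with probability at most $e^{-n/6}\le C\varepsilon_n(r)$. We may therefore analyze the algorithm as if the supply were unlimited. The restrictions of the batches to disjoint cells are then independent.

The definitions give

$$\frac{t^{-2-d/\beta}}n=\Lambda t^\alpha,\qquad \tfrac12(\kappa t)^{1/\beta}<h_0\le(\kappa t)^{1/\beta}=\Big(\frac{\kappa^{1+\alpha}}n\Big)^{1/\gamma}.\tag{4}$$

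Since $\kappa\le\log(e+n^{1/\gamma})$ and $t\le n^{-\beta/\gamma}$, for large $n$ we also have

$$1/t\le\ell_j\le2\cdot2^{-j(d+2)}(\kappa t)^{-2}\qquad(0\le j\le J).\tag{5}$$

Put $\zeta(x)=(1+|\theta(x)|/t)^{-\alpha-1}$. Summing the margin condition over dyadic ranges of $|\theta|/t$ gives

$$\int\zeta\,d\mu\le Ct^\alpha.\tag{6}$$

**Lemma B.1.** Consider a stage with parameters $(h,k,\nu)$.

(a) There is a nonrandom set $\mathcal N$, with $\mu(\mathcal N\cap F)\le8qk/\nu$ for every cell $F$, such that each $x\notin\mathcal N$ is served with probability at least $1-e^{-k/2}$.

(b) Given that $x$ is served, its $k$ reports are i.i.d. and bounded by $q$. Their mean is within $qL(\sqrt d\,h)^\beta$ of $\theta(x)$.

*Proof.* Map each example of a batch in $F$ to its vector of monomials in $\mathbb R^q$. Among these vectors, choose a basis of their span with maximum volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. So at most $q$ examples in $F$ are not covered by the rest of the batch.

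Let $\lambda=\nu/(4k)$. A Poisson variable $Z$ of mean $\lambda$ satisfies $j\Pr(Z=j)=\lambda\Pr(Z=j-1)$. Hence the expected number of such examples is exactly $\lambda\int_F\Pr(x\text{ is not covered})\,d\mu(x)$.

Let $\mathcal N$ be the set where this probability exceeds $1/2$. Then $\mu(\mathcal N\cap F)\le2q/\lambda$. Hoeffding's inequality for the $4k$ batches completes (a).

For (b), condition on which batches cover $x$. The covering batches are i.i.d., each with the law of a batch conditioned to cover $x$. Given the instances of such a batch, its report has mean $\sum_ic_i\theta(X_i)$. This is within $qL(\sqrt d\,h)^\beta$ of $\sum_ic_ip_x(X_i)=p_x(x)=\theta(x)$. □

**Lemma B.2.** Let $M$ be a sufficiently large constant. Given that stages $0,\dots,J$ all serve $x$,

$$|\mathbb E\Phi(x)-g(x)|\le C\zeta(x)+C/\Lambda,\qquad \mathbb E\Phi(x)^2\le e^{C\kappa}.$$

*Proof.* Define

$$\Psi(z)=\int_{-1}^1\frac{\sin(uz)}u\chi(u)\,du=\frac{\int_0^z\varphi}{\int_0^\infty\varphi}.$$

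Then $|\Psi|\le1$ and $|\Psi(z)-\operatorname{sign}z|\le C(1+|z|)^{-\alpha-1}$. Let $a_j$ be the mean report of stage $j$. Lemma B.1 gives $|a_j-\theta(x)|\le C\kappa2^{-j\beta}t$. In particular $|a_J-\theta(x)|\le Ct$, and so

$$|\Psi(a_J/t)-g(x)|\le C\zeta(x).\tag{7}$$

Given $v$, all the $I_{j,l}$ are independent. Their means are $\delta_0=a_0/t-v$ and, for $j\ge1$, the nonrandom numbers $\delta_j=(a_j-a_{j-1})/t$. We have

$$v+\sum_{j=0}^J\delta_j=a_J/t,\qquad |\delta_j|\le C\kappa2^{-j\beta}\quad(j\ge1),$$

where $C$ does not depend on $M$. By Hoeffding's lemma, $\delta_0$ is centered and sub-Gaussian with variance proxy $\sigma^2=q^2/(t^2P_0\ell_0)\le q^2\kappa^2/P_0$.

*Bias.* The function $\mathbb E[T_j(u)\mid v]$ is the Taylor polynomial of $e^{iu\delta_j}$ of degree $P_j-1$. For $|u|\le1$, its error is at most $|u|e_j$, where $e_j=|\delta_j|^{P_j}/P_j!$. Multiplying over $j$ gives

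$$\Big|\mathbb E\Big[e^{iuv}\prod_jT_j(u)\,\Big|\,v\Big]-e^{iua_J/t}\Big|\le|u|\Big(\prod_j(1+e_j)-1\Big).$$

For $j\ge1$, the inequality $p!\ge(p/e)^p$ gives $e_j\le(eC/M)^{P_j}$. For $j=0$, the sub-Gaussian moment bound $\mathbb E|\delta_0|^p\le(3\sigma\sqrt p)^p$ gives $\mathbb Ee_0\le(3eq/M)^{P_0}$.

Fix $M$ so that both bases are at most $1/e$. Since $P_j\ge\sqrt\kappa$ and $J=\beta^{-1}\log_2\kappa$,

$$|\mathbb E\Phi(x)-\Psi(a_J/t)|\le C\big((1+e^{-\sqrt\kappa})^{J+1}-1\big)\le C\kappa^{-1-d/\beta}.$$

Together with (7), this proves the first claim.

*Second moment.* Let $\bar T_j=\sum_{p<P_j}\frac1{p!}\prod_{l\le p}|I_{j,l}|$. The polynomial $\prod_jT_j(u)-1$ has no constant term, so its modulus is at most $|u|\prod_j\bar T_j$ for $|u|\le1$. Hence $|\Phi(x)|\le1+C\prod_j\bar T_j$. The $\bar T_j$ are independent, because they use disjoint groups of reports.

For $j\ge1$,

$$\mathbb EI_{j,l}^2\le\delta_j^2+\frac{2q^2}{t^2\ell_j}\le C\kappa^22^{j(d+2)}\le(\rho_jP_j)^2,\qquad \rho_j=C2^{j(d+2+\beta)/2}\ge1 .$$

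Minkowski's inequality gives $\|\bar T_j\|_2\le\sum_{p<P_j}(\rho_jP_j)^p/p!\le(e\rho_j)^{P_j}$. Thus

$$\sum_{j\ge1}\log\|\bar T_j\|_2\le C\kappa\sum_{j\ge1}j2^{-j\beta/2}\le C\kappa .$$

For $j=0$, the same argument given $v$ yields $\mathbb E[\bar T_0^2\mid v]\le\exp(2|\delta_0|+2q\kappa)$. Finally, $\mathbb Ee^{2|\delta_0|}\le2e^{2\sigma^2}\le2e^{2q^2\kappa}$. Multiplying these bounds proves the second claim. □

**Lemma B.3.** For compact $A\subseteq\mathcal X$ and $0<a<a'\le5$, the set $\{a<\operatorname{dist}(\cdot,A)\le a'\}$ has volume at most $C(a'-a)/a'$.

*Proof.* Write $A^a=\{\operatorname{dist}(\cdot,A)\le a\}\subseteq\mathbb R^d$. For finite $A$, the Voronoi cell of $z\in A$ is convex and contains $z$. Scaling about $z$ by $a/a'$ therefore maps the part of $A^{a'}$ in this cell into the part of $A^a$ in it. So $\operatorname{vol}A^a\ge(a/a')^d\operatorname{vol}A^{a'}$.

For compact $A$, apply this to a finite $\epsilon$-net of $A$ with radii $a$ and $a'+\epsilon$, and let $\epsilon\to0$. The lemma follows because $\operatorname{vol}A^{a'}\le11^d$. □

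*Proof.* (Of Theorem 4.2) We show that $\mathbb E\min\{\hat\mu[|s-g|],2\Gamma\}\le Ct^\alpha$.

*Step 1: the vote.* If $|\theta(x)|\ge Ct$ and $x\notin W$, Lemma B.1(b) and Hoeffding's inequality bound the conditional probability of $G(x)\ne g(x)$ by $\exp(-\theta(x)^2/(8q^2t^2))$. This probability is therefore at most $C\zeta(x)$ for every $x$. By (6),

$$\Gamma_1:=\hat\mu[|G-g|\mathbf 1_{W^c}]\quad\text{satisfies}\quad\mathbb E\Gamma_1\le Ct^\alpha .$$

*Step 2: no cell contains much of $W$.* Let $F$ be a dyadic cell of side $h_0$, and put $\omega=\Lambda t^\alpha h_0^d$. By (4), $\omega\ge c/n$. The set $\mathcal N$ of the voting stage satisfies

$$\mu(\mathcal N\cap F)\le C(h_0/h_J)^dt^{-2}/n\le C\omega .$$

Also, $\mathbb E\mu(W\setminus\mathcal N)^2\le\mathbb E\mu(W\setminus\mathcal N)\le e^{-1/(2t^2)}\le C\omega^2$. Every fixed set $E$ satisfies $\mathbb E\hat\mu(E)^2\le\mu(E)^2+\mu(E)/m$, and $1/m\le C\omega$. Hence

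$$\mathbb E\hat\mu(F\cap W)^2\le C\omega^2,\qquad \mathbb E\hat\mu(W)\le C\Lambda t^\alpha.\tag{8}$$

If $J=0$, then $\Lambda=1$ and $\hat\mu[|s-g|]=\Gamma_1+\hat\mu(W)$, which proves the claim. Assume from now on that $J\ge1$. Then $K\ge\kappa/c_*\ge2$, so $rn^{1/\gamma}\ge e^K/2$, and (4) gives

$$h_0/r\le2\kappa^{(1+\alpha)/\gamma}e^{-\kappa/c_*}.\tag{9}$$

For small $c_*$ it follows that $h_0\le H\le r$.

*Step 3: decomposition of $\Gamma$.* Say that $A$ *cuts* a dyadic cube $Q$ of side $H$ if $Q$ meets both $\{\operatorname{dist}(\cdot,A)>R\}$ and its complement. An uncut cube is counted in $\Gamma$ either entirely or not at all. Clipping can only move the average of $\Phi$ closer to the average of $g$. Therefore $\Gamma\le\Gamma_1+\Gamma_2+\Gamma_3$, where

$$\Gamma_2=\sum_Q\big|\hat\mu[(\Phi-g)\mathbf 1_{Q\cap W}]\big|,\qquad \Gamma_3=2\max_A\sum_{Q\text{ cut by }A}\hat\mu(Q\cap W).$$

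*Step 4: the pooled error.* Let $\pi(x)$ be the probability that one of stages $0,\dots,J$ does not serve $x$. Lemma B.1(a), (4) and (5) give

$$\int\pi\,d\mu\le\sum_{j=0}^J\Big(Ch_j^{-d}\frac{2^jP_0\ell_j}n+e^{-1/(2t)}\Big)\le C\sum_{j=0}^J2^{-j}\frac{t^{-2-d/\beta}}{n\Lambda}+Ct^\alpha\le Ct^\alpha .$$

By Lemma B.2, the unconditional mean $\bar\Phi(x)=\mathbb E\Phi(x)$ satisfies $|\bar\Phi-g|\le\pi+C\zeta+C/\Lambda$. So (6) and (8) give $\mathbb E\hat\mu[|\bar\Phi-g|\mathbf 1_W]\le Ct^\alpha$.

Now condition on $S_{valid}$ and on the voting stage, both of which are independent of $\Phi$. The variables $\hat\mu[(\Phi-\bar\Phi)\mathbf 1_{F\cap W}]$, for cells $F$ of side $h_0$, are centered. They are independent, because each uses only the examples in $F$. By Lemma B.2, their variances are at most $e^{C\kappa}\hat\mu(F\cap W)^2$.

Each of the $H^{-d}$ cubes $Q$ contains $(H/h_0)^d$ cells $F$. By Cauchy–Schwarz and (8),

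$$\mathbb E\Gamma_2\le Ct^\alpha+Ce^{C\kappa}H^{-d}(H/h_0)^{d/2}\omega=Ct^\alpha\big(1+e^{C\kappa}\Lambda(h_0/H)^{d/2}\big).$$

*Step 5: the cut cubes.* A cut cube lies in $\{R-\sqrt dH<\operatorname{dist}(\cdot,A)\le R+\sqrt dH\}$. So every $A$ cuts at most $C(H/r)H^{-d}$ cubes. This follows from Lemma B.3 if $\sqrt dH<r$, and is trivial otherwise.

By (8) and Minkowski's inequality, $\mathbb E\hat\mu(Q\cap W)^2\le C(\Lambda t^\alpha H^d)^2$. Cauchy–Schwarz now gives

$$\mathbb E\Gamma_3\le C\big((H/r)H^{-d}\big)^{1/2}\Big(\sum_Q\mathbb E\hat\mu(Q\cap W)^2\Big)^{1/2}\le C\Lambda t^\alpha(H/r)^{1/2}.$$

*Step 6: the choice of $c_*$.* Since $H$ is within a factor $2$ of $\sqrt{rh_0}$, the preceding steps yield

$$\mathbb E\Gamma\le Ct^\alpha\big(1+e^{C'\kappa}(h_0/r)^{1/4}\big),$$

with $C'$ independent of $c_*$. By (9), we can fix $c_*$ so small that $e^{C'\kappa}(h_0/r)^{1/4}\le1$ for all $\kappa\ge1$. This proves the claim.

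Since $\kappa\ge2^{-\beta}c_*K$, we have $t^\alpha\le C\varepsilon_n(r)$, and Lemma 3.1 gives the bound in expectation.

For the probability bound, take $V$ in (3) with $\mu(V)\ge\mathrm{OPT}(r+\Delta)-m^{-1/2}$. Then $\mathrm{OPT}(r+\Delta)-Racc_D(\hat f,r)$ is at most the sum of $m^{-1/2}$, $|\hat\mu(V)-\mu(V)|$, the two error terms of (3), and the indicator that the sample runs out. Apply Markov's inequality to this nonnegative sum. □

*Proof.* (Of Corollary 4.4) Let $V_+$ and $V_-$ be the compact classes of a set that is admissible for $\mathrm{OPT}(r)$. Delete from $V_+$ the points within $2r+2\Delta$ of $V_-$. By Lemma B.3, this removes mass at most $CB\Delta/r$. So $\mathrm{OPT}(r+\Delta)\ge\mathrm{OPT}(r)-CB\varepsilon_n(r)$, and Theorem 4.2 applies. □

## C Proof of the Limit for All Learners

We use moment matching, as in [8, 9], separately in each region of diameter about $r$. The number of moments needed is logarithmic in the number of independent sites in a region. This is how $K$ enters the rate.

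**Lemma C.1.** For every integer $P\ge1$ there is a probability measure $\pi$ on $\{1/(8P)\le|u|\le1\}$ whose odd moments of order at most $P$ vanish, and for which $\int\operatorname{sign}u\,d\pi\ge1/2$.

*Proof.* Put $a=1/(8P)$. Suppose that an odd polynomial $p$ of degree at most $P$ satisfies $|p-1|\le1/2$ on $[a,1]$. Let $B=\max_{[-1,1]}|p|$. Bernstein's inequality $|p'(u)|\le PB/\sqrt{1-u^2}$ gives $|p|\le B/4$ on $[0,a]$. Hence $B\le3/2$ and $p(a)\le3/8$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is therefore a signed measure $\nu$ on $[a,1]$, of total variation $1$, that annihilates these odd polynomials and has $\nu([a,1])\ge1/2$. Let $\pi$ be its positive part plus the reflection about $0$ of its negative part. □

**Lemma C.2.** Let $\pi$ be a probability measure on $[-1,1]$ whose odd moments of order at most $P\ge0$ vanish, and let $0<T\le1$. For $\xi=\pm1$, let $Q_\xi^k$ be the law of $k$ labels that, given $u\sim\pi$, are independent with mean $\xi Tu$. If $k$ is binomial with mean $\lambda$, then

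$$\mathbb E\,\mathrm{TV}(Q_+^k,Q_-^k)\le\Big(\sum_{j>P}(\lambda T^2)^j/j!\Big)^{1/2}.$$

*Proof.* Let $m_j$ denote the moments of $\pi$. With respect to the uniform law on $\{\pm1\}^k$, the density of $Q_\xi^k$ is $\sum_{A\subseteq[k]}(\xi T)^{|A|}m_{|A|}\prod_{i\in A}y_i$. By orthonormality, $\mathrm{TV}^2\le\sum_{j>P}\binom kjT^{2j}$. Now use $\mathbb E\binom kj\le\lambda^j/j!$ and Jensen's inequality. □

*Proof.* (Of Theorem 4.1) All cases use the following construction.

Fix a smooth $\theta_0$ with values in $[0,c_0]$ that vanishes for $x_1\le1/2$ and equals $c_0$ for $x_1\ge2/3$. Fix a smooth $\psi$ with values in $[0,1]$ that is supported in $(-\frac12,\frac12)^d$ and equals $1$ on $[-\frac14,\frac14]^d$.

Place $N$ cubes of side $h$, called *sites*, in $[0,1/3]^d$ with disjoint interiors. The *core* of a site is the concentric cube of side $h/2$. With $z$ ranging over the centers, put

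$$\theta(x)=\theta_0(x)+T\sum_zv_z\,\psi\Big(\frac{x-z}h\Big),\qquad T=c_1h^\beta,\qquad a\le|v_z|\le1 .$$

The derivatives of the second term of order $k\le\lceil\beta\rceil$ are bounded by $Cc_1h^{\beta-k}$. So $\theta$ satisfies the Hölder condition for small constants $c_1\le c_0\le1$.

Let $\mu$ put mass $w\le(aT)^\alpha$ on the cores, and spread the rest uniformly on the *bulk* $[2/3,1]^d$. The margin condition then holds whenever $C_0\ge c_0^{-\alpha}$. The bulk is more than $4r\ge2r+2\Delta$ from all sites.

*Part (a).* Here $\mu$ is uniform on the cores, $N\ge ch^{-d}$, and $w=c_2(aT)^\alpha$ for a small constant $c_2$. In both cases below $h\to0$ uniformly in $r$, so the density is at most $3^d$ for large $n$. The number of labels in a site is binomial with mean $\lambda=nw/N$, and

$$\lambda T^2\le Cc_2\,a^\alpha nh^\gamma.\tag{10}$$

We draw $\theta$ at random and bound the average loss. Let $h_*=(K^{1+\alpha}/n)^{1/\gamma}$ and $A_0=512\sqrt d$. Note that $(h_*^\beta/K)^\alpha=\varepsilon_n(r)$.

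*Case 1: $r\ge A_0h_*$.* Take $h=h_*$ and $k_0=\lfloor r/(2\sqrt d\,h)\rfloor\ge256$. A *cluster* is a cube made of $k_0^d$ sites, so its diameter is at most $r/2$. Place clusters with lower corners at the points $5r\mathbf j$, for $\mathbf j\in\{0,\dots,\lfloor1/(15r)\rfloor-1\}^d$. Distinct clusters are more than $4r$ apart, and $N\ge ch^{-d}$.

Take $P=\lceil6dK\rceil$, $a=1/(8P)$, and $\pi$ from Lemma C.1. Give each cluster an independent uniform sign $\xi$. For its sites, set $v_z=\xi u_z$ with independent $u_z\sim\pi$.

By (10), $\lambda T^2\le Cc_2K\le P/8$ for small $c_2$. The bound of Lemma C.2 is then at most $2^{-P/2}$. Also $k_0\le rn^{1/\gamma}\le e^K$. Given the instances, the laws of a cluster's labels under $\xi=\pm1$ are therefore at expected total variation distance at most

$$k_0^d\,2^{-P/2}\le(e/8)^{dK}\le1/2 .$$

The other labels carry no information about $\xi$. If $\hat y$ is the learner's prediction at the center of the cluster, it follows that $\Pr(\hat y\ne\xi)\ge1/4$.

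Let $S$ be the average of $\operatorname{sign}u_z$ over the cluster. The cores with $g=\xi$ carry a fraction $(1+S)/2$ of its mass. These cores from all clusters, together with the bulk, form an admissible set for $\mathrm{OPT}(r+\Delta)$.

Within the cluster, the learner can be robustly correct only where $g=\hat y$. Compared with the admissible set, it thus loses at least a fraction $S\,\mathbf 1\{\hat y\ne\xi\}$ of the cluster's mass, and

$$\mathbb E[S\,\mathbf 1\{\hat y\ne\xi\}]\ge\tfrac14\mathbb ES-\mathbb E|S-\mathbb ES|\ge\tfrac18-k_0^{-d/2}\ge\tfrac1{16}.$$

Summing over clusters gives an average loss of at least $w/16\ge c\,\varepsilon_n(r)$.

*Case 2: $r<A_0h_*$.* Now $e^K-e<A_0K^{(1+\alpha)/\gamma}$, so $K\le C$. Take a grid of $\lfloor1/(3h)\rfloor^d$ sites with $h=10A_0h_*$. Let $a=1$, and let the $v_z$ be independent uniform signs. The cores are at least $h/2>4r$ apart, so $\mathrm{OPT}(r+\Delta)=1$.

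By (10), $\lambda T^2\le1/5$ for small $c_2$. Lemma C.2, with $P=0$ and $\pi$ the point mass at $1$, bounds the expected total variation distance at a site by $(e^{1/5}-1)^{1/2}<1/2$. So the learner disagrees with $g$ at each point of each core with probability at least $1/4$. The average loss is at least $w/4\ge c\,\varepsilon_n(r)$.

*Part (b).* Take two adjacent sites of side $h=r/(4\sqrt d)$, with $v_z=+1$ and $v_z=-1$. Put $w=T^\alpha$ and $\delta=1/(8\sqrt m)$. Under hypothesis $\xi=\pm1$, spread mass $w(1+\xi v_z\delta)/2$ uniformly on the core of site $z$.

For one example, labeled or not, the $\chi^2$ divergence between the hypotheses is at most $8\delta^2$. The Kullback–Leibler divergence for all $n+m\le2m$ examples is thus at most $1/4$. By Pinsker's inequality, for a uniformly random $\xi$, the prediction at the midpoint of the two centers differs from $\xi$ with probability at least $1/4$.

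Both cores lie within $r$ of that point. Every prediction therefore has loss at least $0$, and a wrong one has loss at least $w\delta$. The average loss is at least $w\delta/4\ge c\,r^{\alpha\beta}m^{-1/2}$. □

Corollary 4.3 follows from Theorems 4.1 and 4.2, since $K\asymp\log n$ for fixed $r>0$.
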